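\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Lg}{\mathcal{L}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{Robust control problems coupled with value functions in semimartingale markets: a betweenness utility and a sharp existence threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Maenhout's robust investment problem, in which the entropy penalty is weighted by the value function of the problem itself. The investor has power utility of terminal wealth, with risk aversion $\gamma>1$ and ambiguity aversion $\theta>0$. The filtration is arbitrary, prices may jump, and no bound is imposed on portfolios or on model distortions. We identify an explicit recursive utility of betweenness type that lies behind the problem and does not refer to the value function. In every market with no unbounded profit with bounded risk, this utility has a unique maximizer, its optimal value gives the only bounded solution of the Bellman equation, and every solution of the coupled problem equals that value. The coupled problem itself may have no solution. For $\gamma\ge2$, it has one in every such market with continuous prices and continuous martingales if and only if $\theta\le(\gamma-1)/(1+\sqrt{\gamma-1})^2$. As applications, we solve the Bellman equation of a Heston model with jumps for all market parameters, and show that with constant variance and crash risk the demand curve determines $\gamma$ and $\theta$ separately.
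\end{abstract}

\section{Introduction}

In the robust control theory of Anderson, Hansen and Sargent \cite{AHS}, an investor evaluates a plan under a least favourable probability, and nature pays for this probability in proportion to its relative entropy. With power utility the criterion is not scale invariant. Maenhout \cite{Mae} restored the invariance by weighting the entropy with the value function. He found that, in a diffusion market, the investor then behaves as if the risk aversion were $\gamma+\theta$. Versions of his device were used for markets with jumps by Liu, Pan and Wang \cite{LPW}, Branger and Larsen \cite{BL}, and Escobar, Ferrando and Rubtsov \cite{EFR}. These papers compute solutions of Bellman equations.

The criterion is circular. The payoff of one plan involves the value function, and hence all the other plans on offer. So it is not clear that it expresses a preference (see the criticism of Pathak \cite{Pat}), or that it defines a value function. Skiadas \cite{Ski} related entropy penalties to recursive utility for a fixed plan in a Brownian filtration. Bordigoni, Matoussi and Schweizer \cite{BMS} treated penalties with exogenous weights. Chen, Park and Wong \cite{CPW} proved the equivalence of Maenhout and Epstein--Zin preferences in a dividend problem. Following Hao and Li \cite{HL}, Yang, Zhang and Zhou \cite{YZZ} formulated the criterion as a fixed point problem for the value function and solved it by contraction. Their filtration is Brownian, their applications impose bounds on the portfolio and on the distortion, and they leave out the jumps of \cite{EFR}.

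In this paper we remove these three restrictions. We consider the equation
\begin{equation}\label{intro}
W(t,x)=\sup_X\inf_{\Q}\E^{\Q}\bigg[\frac{X_T^{1-\gamma}}{1-\gamma}+\frac{1-\gamma}{\theta}\int_t^TW(\cdot,X)_{s-}\,dH^{\Q}_s\,\bigg|\,\F_t\bigg],
\end{equation}
where $X$ is a wealth process with $X_t=x$ in a semimartingale market and $H^\Q$ is the entropy process of $\Q$. For a Brownian drift distortion $\phi$ one has $dH^\Q=\frac12|\phi|^2ds$. Throughout, $\gamma>1$, utility comes from terminal wealth only, and there is no unbounded profit with bounded risk. Put
\[
a=\gamma-1,\qquad \eta=\theta/a,\qquad \Gamma=\gamma+\theta .
\]
Our results are as follows.

\begin{enumerate}
\item \emph{There is a preference behind \eqref{intro}.} It ranks plans by the disutility
\[
\sup_\Q\E^\Q\big[X_T^{-a}\big/\Ex(H^\Q/\eta)_T\big],
\]
in which entropy acts as a discount rate and no value function appears. In discrete time this is a recursive betweenness utility (Theorem \ref{th:utility} and Remark \ref{rem:between}).

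\item \emph{The Bellman equation is well posed for every $\theta>0$.} It has exactly one bounded solution, which gives the optimal value of this preference. The optimal plan exists and is unique. There is a least favourable model, whose density is an explicit local martingale (Theorem \ref{th:bellman}).

\item \emph{Equation \eqref{intro} has at most one solution, namely this optimal value.} No growth condition or homogeneity is assumed (Theorem \ref{th:unique}).

\item \emph{Existence for \eqref{intro} has a threshold.} Let
\[
\theta^*=\frac{\gamma-1}{(1+\sqrt{\gamma-1})^2}.
\]
If $\theta\le\theta^*$, a solution exists in every market with continuous prices and continuous martingales. If $\gamma\ge2$ and $\theta>\theta^*$, there is a Brownian market with one stock and an equivalent martingale measure in which \eqref{intro} has no solution (Theorem \ref{th:threshold}). For $1<\gamma<2$ the threshold is also sharp, but we leave a range of large $\theta$ undecided.
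\end{enumerate}
In particular, Maenhout's Bellman equation and the fixed point problem \eqref{intro} are not equivalent once the bounds on the controls are removed.

There are three main difficulties. First, with continuous paths the power $1+\eta$ reduces the Bellman equation to Merton's, but with jumps the generator contains the exponential of a power of wealth and this reduction fails. Second, for a single plan the recursion need not hold with equality, even in one period (Remark \ref{rem:between}). We show that equality does hold at the optimum. The key point is that the investor can always move to cash, and this bounds the entropy of nearly least favourable models. Third, the expected penalty of the least favourable model may be infinite, and then nature may be unable to attain the Bellman value in \eqref{intro}. We exclude this for $\theta\le\theta^*$ with an explicit Lyapunov function, and produce it above $\theta^*$ with an eigenfunction on an interval.

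Several ingredients are known. Betweenness preferences are due to Dekel \cite{Dek} and Chew \cite{Chew}. They were made recursive by Epstein and Zin \cite{EZ} and studied with L\'evy jumps by Ma \cite{Ma}. Multiplicative penalties appear in the static theories of Chateauneuf and Faro \cite{CF} and of Bellini, Laeven and Rosazza Gianin \cite{BLR}; in one period our formula is the dual representation of an Orlicz premium. Minimal supersolutions are used as in Drapeau, Heyne and Kupper \cite{DHK}, and the entropy process comes from \cite{LM,CS}. For $\theta=0$ the corresponding theory is that of Kramkov and Schachermayer \cite{KS} and Nutz \cite{Nutz}. The formula in Theorem \ref{th:utility}(3) is the equivalence found in \cite{Mae,Ski}.

Section 2 sets up the problem. Section 3 contains the main results, and Section 4 two applications. Appendix A proves two auxiliary lemmas, and Appendix B proves Theorem \ref{th:threshold}.

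\section{Preliminaries}

\subsection{The state equation}

Let $(\Omega,\F,(\F_t)_{0\le t\le T},\PP)$ satisfy the usual conditions, with $T<\infty$, $\F_0$ trivial and $\F=\F_T$. The market consists of cash and an $\mathbb R^d$-valued semimartingale $S$. A wealth process has the form
\[
X=x+\int\vartheta\,dS
\]
with $\vartheta$ predictable and $S$-integrable. We call it a \emph{plan} if $X>0$ and $X_->0$. Let $\X$ be the set of plans with $X_0=1$, and $\X_b$ the subset of those that are bounded away from zero. Plans may be mixed, and one may switch from one plan to a multiple of another at a stopping time.

\medskip
\textbf{Assumption A.} The set $\{X_T:X\in\X\}$ is bounded in probability.
\medskip

This is the absence of unbounded profit with bounded risk. We use three known consequences.
\begin{itemize}
\item There is $\widehat X\in\X$ such that $X/\widehat X$ is a supermartingale for every nonnegative wealth process $X$ \cite{KK}. In particular, such an $X$ is a plan if $X_T>0$.
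\item The set $\mathcal C$ of random variables $g\ge0$ dominated by the terminal value of a nonnegative wealth process starting from $1$ is convex, closed and bounded in probability \cite{CCFM}.
\item A family of closed convex subsets of $\mathcal C$ with the finite intersection property has a common point \cite{Zit}.
\end{itemize}
Put $\underline Y_t=\widehat X_t^{\,a}\,\E[\widehat X_T^{-a/\gamma}|\F_t]^\gamma$. This process is c\`adl\`ag, $\underline Y_T=1$, and $\inf_t\underline Y_t>0$ a.s. H\"older's inequality gives, for every plan $X$ and stopping time $\tau$,
\begin{equation}\label{lower}
\E[X_T^{-a}|\F_\tau]\ge X_\tau^{-a}\,\underline Y_\tau .
\end{equation}

\subsection{Notations}

\begin{itemize}
\item $\Ex(N)$ is the stochastic exponential, and $\Lg(V)=\int dV/V_-$ is the stochastic logarithm.
\item $N^c$ is the continuous martingale part of $N$, and $\int_\tau^T$ means $\int_{(\tau,T]}$.
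\item A c\`adl\`ag process $V$ is called \emph{positive} if $V>0$ and $V_->0$.
\item Stopping times take values in $[0,T]$. A process is \emph{locally integrable} if the running supremum of its absolute value is.
\end{itemize}
We refer to \cite{JS} for stochastic calculus.

\subsection{The admissible models}

A \emph{local model} is a positive local martingale $Z=\Ex(N)$ for which the increasing process
\begin{equation}\label{entropy}
\tfrac12\langle N^c\rangle+\sum\big((1+\Delta N)\log(1+\Delta N)-\Delta N\big)
\end{equation}
is locally integrable. The compensator $H$ of \eqref{entropy} is its \emph{entropy process}. If $Z$ is a martingale, we call it a \emph{model} and put $d\Q=Z_T\,d\PP$. Every $\Q\sim\PP$ of finite relative entropy is a model. A local model is called \emph{bounded} if $H_T$ is bounded. Since $H$ is predictable, every local model is locally of this kind, so $\Q$-local martingales make sense for local models too. We set
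\[
D=1/\Ex(H/\eta),\qquad \Lambda=ZD,\qquad\text{so that}\quad e^{-H/\eta}\le D\le\frac1{1+H/\eta}.
\]
Superscripts on $Z$ carry over to $\Q,H,D,\Lambda$. As $D$ is predictable and $dD=-D\,dH/\eta$, every semimartingale $V$ satisfies
\begin{equation}\label{parts}
d(DV)=D\big(dV-\eta^{-1}V_-\,dH\big).
\end{equation}

\begin{lemma}\label{lem:models}
Let $Z$ be a local model.
\begin{enumerate}
\item[(1)] $\log Z-H$ is a $\Q$-local martingale. If $H_T$ is bounded, then $Z$ is a model and $\E[Z_\tau\log Z_\tau]\le\E^\Q[H_\tau]$ for every stopping time $\tau$.
\item[(2)] $\Lambda$ is of class (D).
\item[(3)] For bounded models $Z^1,\dots,Z^m$ and convex weights $\lambda_i$, there is a bounded model with $\Lambda\ge\sum_i\lambda_i\Lambda^i$.
\end{enumerate}
\end{lemma}

The proof is in Appendix A. For a predictable set $O$, the local model $\Ex(\int1_O\,dN)$ has entropy process $\int1_O\,dH$. If $O=\{C\le n\}$, where $C=\int(1+K)dH$ with $K\ge0$ predictable and locally bounded, we obtain a bounded model that coincides with $Z$ on $O$. We say that $Z$ has been \emph{cut} at $C=n$.

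\subsection{The payoff function}

Let $W:\Omega\times[0,T]\times(0,\infty)\to(-\infty,0]$ be such that $V^X=-aW(\cdot,X)$ is adapted and c\`adl\`ag for every plan $X$. Multiplying \eqref{intro} by $-a$ turns utility into disutility. The payoff of $X$ at a stopping time $\tau$ becomes
\begin{equation}\label{payoff}
U^X_\tau=\esssup_\Q\E^\Q\bigg[X_T^{-a}-\frac1\eta\int_\tau^TV^X_{s-}\,dH_s\,\bigg|\,\F_\tau\bigg]\in(0,\infty].
\end{equation}
The supremum is over all models for which the penalty has a finite conditional expectation.

\begin{definition}\label{def:value}
$W$ is a \emph{coupled value function} if, for every plan $X$ and stopping time $\tau$,
\[
V^X_\tau=\essinf\big\{U^{X'}_\tau:\ X'\text{ is a plan and }X'=X\text{ on }[0,\tau]\big\}.
\]
\end{definition}

For a random variable $\xi>0$ we also define
\begin{equation}\label{utility}
\V_\tau(\xi)=\esssup_Z\E\big[(\Lambda_T/\Lambda_\tau)\,\xi\,\big|\,\F_\tau\big],
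\end{equation}
where $Z$ ranges over the local models. This functional is monotone, convex and positively homogeneous. It involves neither $W$ nor the market.

\begin{lemma}\label{lem:versions}
\begin{enumerate}
\item[(1)] Bounded models suffice in \eqref{utility}, and $\V_\tau(\xi)=\V_\tau(\V_{\tau'}(\xi))$ for $\tau\le\tau'$. If $\V_0(\xi)<\infty$, there is a positive c\`adl\`ag process $V$ with $V_\tau=\V_\tau(\xi)$ for all $\tau$, and $\Lambda V$ is a supermartingale for every local model.
\item[(2)] Models with $\int_0^T(1+V^X_-)dH$ bounded suffice in \eqref{payoff}. If $U_0^X<\infty$, the family $U^X$ is given by a c\`adl\`ag process with $U_t^X\ge\E[X_T^{-a}|\F_t]$, and $U^X-\eta^{-1}\int V^X_-dH$ is a $\Q$-supermartingale for all such models.
\end{enumerate}
\end{lemma}

The proof is in Appendix A. It applies equally with a stopping time $\tau$ as the initial time, conditionally on $\{U^X_\tau\le n\}$. Lower bounds for $U^X_\tau$ will therefore be written out only for $\tau=0$ and $U^X_0<\infty$.

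\section{The main results}

\subsection{The underlying utility}

Call a positive semimartingale $V$ a \emph{supersolution} if $\exp(\eta\Lg(V))$ is a supermartingale.

\begin{theorem}\label{th:utility}
\begin{enumerate}
\item[(1)] A positive c\`adl\`ag adapted process $V$ is a supersolution if and only if $\Lambda V$ is a supermartingale for every local model.
\item[(2)] $\V_0(\xi)<\infty$ if and only if some supersolution satisfies $V_T\ge\xi$. In that case $\V(\xi)$ is the smallest such supersolution.
\item[(3)] If all local martingales are continuous, then $\V_\tau(\xi)=\E[\xi^{1+\eta}|\F_\tau]^{1/(1+\eta)}$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:between}
Suppose that information arrives only at dates $1,\dots,T$. Then (2) says that $V=\V(\xi)$ is computed backwards by
\[
V_t=\inf\big\{v>0:\ \E\big[e^{\eta(V_{t+1}/v-1)}\big|\F_t\big]\le1\big\}.
\]
If $\xi$ is bounded, equality holds at $v=V_t$, and the certainty equivalent $c_t=V_t^{-1/a}$ solves
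\[
\E\big[\chi(c_{t+1}/c_t)\,\big|\,\F_t\big]=0,\qquad \chi(x)=1-\exp\Big(\frac{\theta}{\gamma-1}\big(x^{1-\gamma}-1\big)\Big).
\]
This is a homothetic Chew--Dekel betweenness certainty equivalent. Continuous paths see only $-\chi''(1)/\chi'(1)=\gamma+\theta$, which explains (3).

For unbounded $\xi$ equality can fail. In one period one can choose $\xi$ such that $\E e^{\eta(\xi/v-1)}$ is less than $1$ at $v=\eta$ and infinite for $v<\eta$.
\end{remark}

\begin{proof}
(1) Put $R=\Lg(V)$. By \eqref{parts}, $\Lambda V$ is a supermartingale if and only if $\eta R-H$ is a $\Q$-local supermartingale.

Let $V$ be a supersolution. By localization we may take $Z$ to be a bounded model. Put $J=\eta R-\log Z$. Then $e^J$ is a $\Q$-supermartingale. Also $J$ is $\Q$-locally integrable, because $J\le e^J$, $\Delta R>-1$, and $\log Z$ is $\Q$-locally integrable. By Jensen's inequality,
\begin{equation}\label{J}
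J=M-K,
\end{equation}
where $M$ is a $\Q$-local martingale and $K$ is predictable and nondecreasing, with $M_0=K_0=0$. Hence $\eta R-H=J+(\log Z-H)$ is a $\Q$-local supermartingale.

Conversely, let all the processes $\Lambda V$ be supermartingales. Taking $Z=1$ shows that $V$ is a semimartingale. After stopping, we may assume that $R$ is bounded below. Fix $s<t$, and let $Z$ be the martingale closed by $e^{\eta(R_t\wedge n)}/\E[e^{\eta(R_t\wedge n)}|\F_s]$. Since $\log Z$ is bounded, $H_T$ is $\Q$-integrable and $\log Z-H$ is a $\Q$-martingale. So $\eta R-H$ is a $\Q$-supermartingale, and
\[
\eta R_s\ge\E^\Q[\eta R_t-\log Z_t|\F_s]\ge\log\E[e^{\eta(R_t\wedge n)}|\F_s].
\]
Let $n\to\infty$, and remove the stopping by Fatou's lemma.

(2) By (1), a supersolution with $V_T\ge\xi$ dominates $\V(\xi)$. By (1) and Lemma \ref{lem:versions}, $\V(\xi)$ is a supersolution if $\V_0(\xi)<\infty$.

(3) Let $V$ be a positive supermartingale. Write $\Lg(V)=M+A$, with $M$ a continuous local martingale and $A$ predictable of finite variation. By It\^o's formula, each of $e^{\eta\Lg(V)}$ and $V^{1+\eta}$ is a supermartingale exactly when $A+\frac\eta2\langle M\rangle$ is nonincreasing. Now apply (2), with $\tau$ as the initial time.
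\end{proof}

\subsection{The Bellman equation and verification}

Maenhout's Bellman equation for the process $V=X^{-a}Y$ asks that
\[
\inf_X\sup_\Q\big\{\text{$\Q$-drift of }V-\eta^{-1}V_-\,dH\big\}=0 .
\]
As in the preceding proof, the maximization over $\Q$ amounts to taking the drift of $e^{\eta\Lg(V)}$. This gives a formulation that makes sense in any filtration.

\begin{definition}\label{def:bellman}
Let $Y$ be a positive semimartingale with $Y_T=1$, and put $R^X=\Lg(X^{-a}Y)$. We say that $Y$ \emph{solves the Bellman equation} if
\begin{enumerate}
\item[(E1)] $e^{\eta R^X}$ is a local martingale for some $X\in\X$;
\item[(E2)] $e^{\eta R^X}$ is a local submartingale for every $X\in\X$ for which it is locally integrable.
\end{enumerate}
\end{definition}

With $L=\Lg(X)$ and $I=\Lg(Y)$, It\^o's formula gives
\begin{align}
R^X&=I-aL-a[L,I]+\tfrac{a(a+1)}2\langle L^c\rangle+\sum(1+\Delta I)\big((1+\Delta L)^{-a}-1+a\Delta L\big),\label{R}\\
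\Lg(e^{\eta R})&=\eta R+\tfrac{\eta^2}2\langle R^c\rangle+\sum\big(e^{\eta\Delta R}-1-\eta\Delta R\big).\label{eR}
\end{align}

\begin{theorem}\label{th:bellman}
Suppose that $\gamma>1$, $\theta>0$ and Assumption A holds.
\begin{enumerate}
\item[(1)] Exactly one $X^*\in\X$ minimizes $\V_0(X_T^{-a})$. The process $Y=(X^*)^a\,\V((X_T^*)^{-a})$ satisfies $\underline Y\le Y\le1$ and, for every stopping time $\tau$,
\begin{equation}\label{Y}
Y_\tau=\essinf_{X\in\X}\V_\tau\big((X_T/X_\tau)^{-a}\big).
\end{equation}
\item[(2)] $Y$ is the only bounded solution of the Bellman equation, and $X^*$ is the only plan in $\X$ satisfying (E1).
\item[(3)] $Z^*=\exp(\eta R^{X^*})$ is a local model. For every plan $X$ and stopping time $\tau$,
\begin{equation}\label{saddle}
X_\tau^{-a}Y_\tau\le\E\big[(\Lambda^*_T/\Lambda^*_\tau)X_T^{-a}\big|\F_\tau\big],
\end{equation}
with equality for $X=X^*$. Thus $(X^*,Z^*)$ is a saddle point of $\E[\Lambda_TX_T^{-a}]$.
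\end{enumerate}
\end{theorem}

\begin{remark}
Part (2) is a verification theorem that needs no moment estimate and no Novikov condition. It is enough to compute drifts and to check that the candidate is bounded. We do not claim that $Z^*$ is always a true martingale.
\end{remark}

\begin{proof}
We divide the proof into six steps. For a bounded model put $u(Z)=\inf_{X\in\X}\E[\Lambda_TX_T^{-a}]$, and let $c=\sup_Zu(Z)\le1$. Since
\begin{equation}\label{cash}
\big((1-\varepsilon)X+\varepsilon\big)^{-a}\le(1-\varepsilon)^{-a}X^{-a},
\end{equation}
the infimum defining $u(Z)$ may be taken over $\X_b$.

\medskip
\textbf{Step 1.} We find a minimizer and show that the minimum is $c$. Take bounded models $Z^1,\dots,Z^m$. The functions $X\mapsto\E[\Lambda^i_TX_T^{-a}]$ are finite and convex on $\X_b$. Separation in $\mathbb R^m$ and Lemma \ref{lem:models}(3) give
\[
\inf_{X\in\X_b}\max_i\E[\Lambda_T^iX_T^{-a}]=\max_\lambda\inf_{X\in\X_b}\sum_i\lambda_i\E[\Lambda_T^iX_T^{-a}]\le c .
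\]
So the sets $\{g\in\mathcal C:\E[\Lambda_Tg^{-a}]\le c+\varepsilon\}$, indexed by $Z$ and $\varepsilon>0$, have the finite intersection property. They are convex, and closed by Fatou's lemma. Let $g$ be a common point. Taking $Z=1$ shows that $g>0$. Hence $g\le X_T^*$ for some $X^*\in\X$, and $\V_0((X_T^*)^{-a})\le c$. On the other hand, $\V_0(X_T^{-a})\ge c$ for every $X\in\X$ by the definition of $c$.

\medskip
\textbf{Step 2.} We show that there are bounded models $Z^n$ with
\begin{equation}\label{bound}
u(Z^n)\to c,\qquad \E^{\Q^n}\int_0^T\underline Y_{s-}\,dH^n_s\le\eta .
\end{equation}
Given a bounded model $Z$, let $m_t=\E^\Q[D_T|\F_t]/D_t\in(0,1]$. This is the disutility of holding one unit of cash. Put $\varrho=\inf\{t:m_t\le\underline Y_t\}$. Then $\varrho\le T$ and $m_\varrho\le\underline Y_\varrho$. For $X\in\X$, the plan stopped at $\varrho$ and \eqref{lower} give
\[
u(Z)\le\E[\Lambda_TX_\varrho^{-a}]=\E[\Lambda_\varrho m_\varrho X_\varrho^{-a}]\le\E[\Lambda_\varrho X_T^{-a}].
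\]
Thus stopping $Z$ at $\varrho$ does not decrease $u$. By \eqref{parts}, $m-\eta^{-1}\int m_-dH$ is a bounded $\Q$-martingale. Since $m_-\ge\underline Y_-$ on $(0,\varrho]$, we get $\E^\Q\int_0^\varrho\underline Y_-dH\le\eta$. Applying this to a maximizing sequence proves \eqref{bound}.

\medskip
\textbf{Step 3.} We prove the following claim.

\emph{If $X\in\X$ and $V$ is a supersolution with $V_0=c$ and $V_T\ge X_T^{-a}$, then $V_T=X_T^{-a}$ and $E=e^{\eta\Lg(V)}$ is a local model.}

Write $J^n=\log(E/Z^n)=M^n-K^n$ under $\Q^n$, as in \eqref{J}. By \eqref{parts}, $D^nV+\eta^{-1}\int D^nV_-dK^n$ is a nonnegative $\Q^n$-local martingale. Therefore
\begin{equation}\label{slack}
\E^{\Q^n}\bigg[D^n_T(V_T-X_T^{-a})+\frac1\eta\int_0^TD^nV_-\,dK^n\bigg]\le c-u(Z^n)\to0 .
\end{equation}
Fix $j$ and let $\tau=\tau_j=\inf\{t:\underline Y_t\wedge V_t<1/j\}\wedge T$. By \eqref{bound}, $\E^{\Q^n}[H^n_\tau]\le\eta j$. So the laws of $1/D^n_\tau$ under $\Q^n$ are tight. As $V_-\ge1/j$ on $(0,\tau]$, \eqref{slack} shows that
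\begin{equation}\label{small}
K^n_\tau\to0\quad\text{and}\quad 1_{\{\tau=T\}}(V_T-X_T^{-a})\to0\qquad\text{in $\Q^n$-probability}.
\end{equation}

At every stopping time, the $\Q^n$-expectation of the nonnegative process $e^{J^n}-1-J^n$ is at most that of $K^n$. This follows by localization, since $e^{J^n}$ is a $\Q^n$-supermartingale. Lenglart's inequality \cite[I.3.30]{JS} gives
\[
\Q^n\big(e^{J_\tau^n}-1-J_\tau^n\ge\varepsilon\big)\le\delta/\varepsilon+\Q^n(K^n_\tau\ge\delta),\qquad\varepsilon,\delta>0 .
\]
Hence $J^n_\tau\to0$ in $\Q^n$-probability, and
\[
\E[(Z^n_\tau-E_\tau)^+]=\E^{\Q^n}[(1-e^{J_\tau^n})^+]\to0.
\]
Since $\E[E_\tau]\le1=\E[Z^n_\tau]$, it follows that $Z^n_\tau\to E_\tau$ in $L^1$.

So $E$ stopped at $\tau$ is a martingale. By Fatou's lemma and Lemma \ref{lem:models}(1), $\E[E_\tau\log E_\tau]\le\eta j$. Moreover $\Q^n$ converges on $\F_\tau$, in total variation, to a measure equivalent to $\PP$. Thus \eqref{small} gives $V_T=X_T^{-a}$ a.s.\ on $\{\tau=T\}$. Almost surely $\tau_j=T$ for all large $j$, and the claim follows.

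\medskip
\textbf{Step 4.} We prove (1). Let $X,X'$ be minimizers, and put $V=\V(X_T^{-a})$ and $V'=\V((X'_T)^{-a})$. By Theorem \ref{th:utility}(1), $(V+V')/2$ is a supersolution. Apply Step 3 to it and to the plan $(X+X')/2$. Strict convexity of $x^{-a}$ gives $X_T=X_T'$.

Suppose that $X_t<X_t'$ with positive probability. Follow $X'$ and, on that event, switch at time $t$ to a multiple of $X$. The terminal wealth is at least $X_T$, and larger on that event. This contradicts Step 3 applied to $V$. By symmetry, $X=X'$.

Next suppose that $\V_\tau((X_T/X_\tau)^{-a})<Y_\tau$ with positive probability for some plan $X$. Follow $X^*$ and, on that event, switch at $\tau$ to a multiple of $X$. By time consistency and monotonicity of $\V$ this plan is a minimizer, and it differs from $X^*$. This contradiction proves \eqref{Y}. Taking $X=1$ gives $Y\le1$, and \eqref{lower} gives $Y\ge\underline Y$.

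\medskip
\textbf{Step 5.} We prove (2). Step 3 gives (E1) for $X^*$ and shows that $Z^*$ is a local model. Any plan satisfying (E1) is a minimizer by Theorem \ref{th:utility}(2), so it equals $X^*$.

For (E2), let $e^{\eta R^X}$ be locally integrable, and let $A=A^+-A^-$ be the Jordan decomposition of the predictable finite variation part of $\Lg(e^{\eta R^X})$. Choose a predictable set $O$ with $\int1_OdA=-A^-$, and define $X'\in\X$ by
\[
d\Lg(X')=1_O\,d\Lg(X)+1_{O^c}\,d\Lg(X^*).
\]
By \eqref{R} and \eqref{eR}, $\Lg(e^{\eta R^{X'}})+A^-$ is a local martingale. So $(X')^{-a}Y$ is a supersolution starting from $c$. Step 3 gives $A^-=0$, which is (E2).

Now let $Y'$ be any bounded solution. By (E1), Theorem \ref{th:utility}(2) and \eqref{Y}, we have $Y'\ge Y$. For $X\in\X_b$ the process $V=X^{-a}Y'$ is bounded, so $R=\Lg(V)$ is locally bounded. By (E2) and the multiplicative decomposition \cite[II.8.21]{JS},
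\[
e^{\eta R}=Ze^B,
\]
where $B$ is predictable and nondecreasing and $Z$ is a positive, locally bounded local martingale. Thus $Z$ is a local model, and $\eta R-H=(\log Z-H)+B$ is a $\Q$-local submartingale. By \eqref{parts}, $\Lambda V$ is a local submartingale. It is of class (D) by Lemma \ref{lem:models}(2), so $V_\tau\le\V_\tau(X_T^{-a})$.

Choose $X=1$ up to $\tau$ and $X=(1-\varepsilon)X^*/X_\tau^*+\varepsilon$ afterwards. By \eqref{cash}, $Y'_\tau\le(1-\varepsilon)^{-a}Y_\tau$. Hence $Y'=Y$.

\medskip
\textbf{Step 6.} We prove (3). Let $X\in\X_b$ and $R^*=R^{X^*}$. Define $X^\varepsilon$ by $\Lg(X^\varepsilon)=(1-\varepsilon)\Lg(X^*)+\varepsilon\Lg(X)$. By the convexity in \eqref{R}, the process $(1-\varepsilon)R^*+\varepsilon R^X-R^{X^\varepsilon}$ is nondecreasing. Therefore
\[
Z^*e^{\varepsilon\eta(R^X-R^*)}
\]
is $e^{\eta R^{X^\varepsilon}}$ times a nondecreasing process. It is at most $Z^*+e^{\eta R^X}$, so it is locally integrable. By (E2) it is a local submartingale.

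The jumps of $R^X$ are locally bounded and $\Delta R^*>-1$. Hence we may localize, independently of $\varepsilon$, so that $Z^*$ is a model and $R^X-R^*$ is bounded above. Then $(e^{\varepsilon\eta(R^X-R^*)}-1)/\varepsilon$ is a $\Q^*$-submartingale. By monotone convergence as $\varepsilon\downarrow0$, so is $R^X-R^*$.

Since $\eta R^*-H^*$ is a $\Q^*$-local martingale, \eqref{parts} shows that $\Lambda^*X^{-a}Y$ is a local submartingale. It is of class (D), which proves \eqref{saddle} for $X\in\X_b$. For a general plan, normalize at $\tau$ and use \eqref{cash}. Equality for $X^*$ follows from \eqref{utility}.
\end{proof}

\subsection{The uniqueness and existence of the coupled value function}

\begin{theorem}\label{th:unique}
Suppose that $\gamma>1$, $\theta>0$ and Assumption A holds. Put
\[
W^*(t,x)=\frac{x^{1-\gamma}}{1-\gamma}\,Y_t.
\]
\begin{enumerate}
\item[(1)] If $W$ is a coupled value function, then $W(\cdot,X)$ and $W^*(\cdot,X)$ are indistinguishable for every plan $X$, and $X^*$ is the only plan in $\X$ that minimizes $U_0^X$.
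\item[(2)] Suppose that $H_T^*$ is bounded and that, for some $\delta>0$, $\E[(X_T/X_\tau)^{-a}|\F_\tau]\ge\delta$ for all plans $X$ and stopping times $\tau$. Then $W^*$ is a coupled value function.
\end{enumerate}
\end{theorem}

\begin{remark}
Whenever the coupled problem has a solution, its value and its optimal plan are those of the preference $-\V_0(X_T^{-a})/a$. This preference does not depend on which plans are available.
\end{remark}

\begin{proof}
(1) Let $X$ be a plan with $U_0^X<\infty$. By Definition \ref{def:value}, $U^X\ge V^X$, and hence $U_-^X\ge V_-^X$. For the models of Lemma \ref{lem:versions}(2), $U^X-\eta^{-1}\int U^X_-dH$ is therefore a $\Q$-local supermartingale. By \eqref{parts}, $U_0^X\ge\E[\Lambda_TX_T^{-a}]$. Cutting extends this inequality to every local model. So $U^X_\tau\ge\V_\tau(X_T^{-a})$, and taking the infimum over continuations gives
\begin{equation}\label{above}
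V^X\ge X^{-a}Y\qquad\text{for every plan }X.
\end{equation}

Conversely, let $X'$ follow $X$ up to $\tau$ and a multiple of $X^*$ afterwards. Then $V=(X')^{-a}Y$ is a supersolution on $[\tau,T]$. By Theorem \ref{th:utility}(1), \eqref{parts} and \eqref{above}, $V-\eta^{-1}\int_\tau^\cdot V_-^{X'}dH$ is a $\Q$-local supermartingale there. It is bounded below for the models of Lemma \ref{lem:versions}(2). Hence
\[
V^X_\tau\le U^{X'}_\tau\le X_\tau^{-a}Y_\tau .
\]
So $V^X=X^{-a}Y$, and $X^*$ minimizes $U_0^X$. Any other minimizer has $\V_0(X_T^{-a})\le U_0^X=Y_0$, so it equals $X^*$.

(2) The upper bound just obtained also holds for $W=W^*$. Therefore
\begin{equation}\label{criterion}
W^*\text{ is a coupled value function}\iff U^X_\tau\ge X_\tau^{-a}Y_\tau\ \text{ for all }X,\tau,
\end{equation}
where $U^X$ is computed with $W^*$. Write $V=X^{-a}Y$ and $U=U^X$, and assume $U_0<\infty$ and $H_T^*\le C$. Then $U\ge\delta X^{-a}\ge\delta V$.

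We first show that $\Q^*$ has a finite expected penalty. Let $Z^n$ be $Z^*$ cut at $\int(1+V_-)dH^*=n$. Then $U-(\eta\delta)^{-1}\int U_-dH^n$ is a $\Q^n$-local supermartingale. By \eqref{parts} with $\eta\delta$ in place of $\eta$, so is $G=U/\Ex(H^n/(\eta\delta))$. Hence $(C-H^n)G+\int G_-dH^n$ is a nonnegative $\Q^n$-local supermartingale, and
\[
\E^{\Q^n}\int_0^TV_-\,dH^n\le\delta^{-1}e^{C/(\eta\delta)}\,\E^{\Q^n}\int_0^TG_-\,dH^n\le\delta^{-1}e^{C/(\eta\delta)}\,CU_0 .
\]
By monotone convergence, $\Q^*$ is admissible in \eqref{payoff}. In particular $\E^{\Q^*}[X_T^{-a}]<\infty$.

Put $V^\circ_t=\E^{\Q^*}[D_T^*X_T^{-a}|\F_t]/D_t^*$. Under $\Q^*$ this is a submartingale of class (D), with compensator $\eta^{-1}\int V^\circ_-dH^*$. By \eqref{saddle}, $V^\circ\ge V$. Therefore
\[
U_0\ge\E^{\Q^*}\Big[X_T^{-a}-\frac1\eta\int_0^TV^\circ_-\,dH^*\Big]=V_0^\circ\ge V_0 .\qedhere
\]
\end{proof}

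Existence cannot hold without some condition. We call a market \emph{continuous} if $S$ and all local martingales of the filtration are continuous.

\begin{theorem}\label{th:threshold}
Let $\gamma>1$ and $\theta^*=a/(1+\sqrt a)^2$. Put $\theta^{**}=a/(1-\sqrt a)^2$ if $\gamma<2$, and $\theta^{**}=\infty$ if $\gamma\ge2$.
\begin{enumerate}
\item[(1)] If $0<\theta\le\theta^*$, then $W^*$ is a coupled value function in every continuous market satisfying Assumption A.
\item[(2)] If $\theta^*<\theta<\theta^{**}$, there is a continuous market with one stock and an equivalent martingale measure, on the filtration of one Brownian motion, in which no coupled value function exists.
\end{enumerate}
In particular, for $\gamma\ge2$, a coupled value function exists in every continuous market satisfying Assumption A if and only if $\theta\le\theta^*$.
\end{theorem}

\begin{remark}
The threshold is always less than $1$. It equals $1/4$ for $\gamma=2$ and $4/9$ for $\gamma=5$. In the market of part (2), the Bellman equation still has a unique bounded solution, by Theorem \ref{th:bellman}. We do not decide the case $1<\gamma<2$, $\theta\ge\theta^{**}$, and we make no claim that part (1) extends to jumps.
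\end{remark}

The proof is given in Appendix B.

\section{Applications}

\subsection{Example 1}

We add price jumps to the Heston market of \cite[Section 4.2]{YZZ}, with an intensity proportional to the variance. In discounted units,
\begin{align*}
dS_t/S_{t-}&=\mu P_t\,dt+\sqrt{P_t}\,dB^1_t+\int z\,\big(\mathsf N(dt,dz)-P_t\,\nu(dz)dt\big),\\
dP_t&=\kappa(\overline P-P_t)\,dt+\sigma\sqrt{P_t}\,\big(\rho\,dB^1_t+\sqrt{1-\rho^2}\,dB^2_t\big).
\end{align*}
Here $B^1,B^2$ are independent Brownian motions, and $\mathsf N$ is a jump measure with compensator $P_t\,\nu(dz)dt$. We assume only that $\mu\in\mathbb R$, $\kappa,\overline P,\sigma\ge0$, $P_0>0$, $|\rho|\le1$, and that $\nu$ is a measure on $(-1,\infty)\setminus\{0\}$ with $\int z^2\nu(dz)<\infty$. Define
\[
g(x)=\frac1\eta\Big(\exp\big(\eta((1+x)^{-a}-1)\big)-1\Big)\quad(x>-1),\qquad g(x)=\infty\quad(x\le-1),
\]
and
\begin{equation}\label{ham}
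\begin{split}
\mathfrak h(G)={}&-\kappa G+\frac{1+\eta}2\sigma^2G^2\\
&+\min_{\pi\in\mathbb R}\Big\{\frac{a\Gamma}2\pi^2-a\pi\big(\mu+(1+\eta)\sigma\rho G\big)+\int\big(g(\pi z)+a\pi z\big)\nu(dz)\Big\}.
\end{split}
\end{equation}

\begin{theorem}\label{th:heston}
For all $\gamma>1$ and $\theta>0$, the equation $G'+\mathfrak h(G)=0$, $G(T)=0$, has a unique solution on $[0,T]$, and
\[
Y_t=\exp\Big(G(t)P_t+\kappa\overline P\int_t^TG(s)\,ds\Big).
\]
The plan $X^*$ holds in the stock the fraction $\pi^*(t)$ of wealth that attains the minimum in \eqref{ham} at $G(t)$. The corresponding $W^*$ is the only possible coupled value function. It is one if $\sigma=0$, and also if $\nu=0$, the filtration is Brownian and $\theta\le\theta^*$.
\end{theorem}

\begin{proof}
For every plan, $\Ex(-\mu\int\sqrt P\,dB^1)X$ is a nonnegative local martingale. So Assumption A holds.

The function $g$ is convex, with $g(0)=0$ and $g'(0)=-a$. Hence the integral in \eqref{ham} is a nonnegative, convex and lower semicontinuous function of $\pi$ that vanishes at $0$. By strong convexity the minimizer is unique and Lipschitz in $G$, and $\mathfrak h$ is $C^1$.

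Since $\mathfrak h(0)\le0$, the solution satisfies $G\le0$. Dropping the integral gives
\[
\mathfrak h(G)\ge-\kappa G+\frac{1+\eta}2\sigma^2G^2-\frac{a}{2\Gamma}\big(\mu+(1+\eta)\sigma\rho G\big)^2\ge-C(1+|G|),
\]
because $a(1+\eta)=\Gamma-1$. So the solution exists on $[0,T]$, and the proposed $Y$ takes values in $(0,1]$.

Consider a plan that holds the fraction $\pi_t$ in the stock. By \eqref{R} and \eqref{eR}, the drift rate of $\Lg(e^{\eta R^X})$ is $\eta P_t$ times the excess of the expression in braces in \eqref{ham}, at $\pi_t$ and $G(t)$, over its minimum. This gives (E1) and (E2), and Theorem \ref{th:bellman}(2) identifies $Y$ and $X^*$.

If $\sigma=0$, then $P$ and $\pi^*$ are deterministic. So $H^*$ is deterministic, and it is finite by Theorem \ref{th:bellman}(3). H\"older's inequality with the deflator $\Ex(-\mu\int\sqrt P\,dB^1)$ gives a constant $\delta$ as in Theorem \ref{th:unique}(2). The remaining assertions follow from Theorems \ref{th:unique}(1) and \ref{th:threshold}(1).
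\end{proof}

\subsection{Example 2}

In a continuous market the optimal plan depends on $\gamma$ and $\theta$ only through their sum, by Theorem \ref{th:utility}(3). That jumps can separate ambiguity aversion from risk aversion was observed in \cite{LPW}; see also \cite{BL}. The function $\chi$ of Remark \ref{rem:between} makes this precise.

\begin{theorem}
In Example 1, let $\sigma=0$, and fix $\nu\ne0$ with compact support in $(-1,0)$. The demand curve $\mu\mapsto\pi^*$, on any neighbourhood of $\mu=0$, determines both $\gamma>1$ and $\theta>0$. It is not the demand curve of any investor with expected power utility.
\end{theorem}

\begin{proof}
For small $\mu$ the minimizer is interior, and $\pi=\pi^*$ solves
\[
\mu=\Gamma\pi+\int z\big(1-m(\pi z)\big)\nu(dz),\qquad m(x)=\frac{\chi'(1+x)}{\chi'(1)}=(1+x)^{-\gamma}e^{\eta((1+x)^{-a}-1)} .
\]
Expected power utility gives the same equation with $\theta=\eta=0$. We have $\Gamma=-m'(0)$, and $\int z^k\nu(dz)\ne0$ for all $k\ge2$. So the demand curve determines the Taylor series of $m$ at $0$. It therefore determines the derivatives at $s=0$ of
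\[
\log m(e^s-1)=-\gamma s+\eta(e^{-as}-1).
\]
The second and third are $\theta a$ and $-\theta a^2$. They determine $a$ and $\theta$ when $\theta>0$, and they vanish when $\theta=0$.
\end{proof}

\appendix

\section{Proofs of Lemmas \ref{lem:models} and \ref{lem:versions}}

\begin{proof}[Proof of Lemma \ref{lem:models}]
(1) By It\^o's formula, $Z\log Z$ is a local martingale plus the integral of $Z_-$ against \eqref{entropy}. This also shows that a positive martingale of finite entropy is a model. Both $Z\log Z-\int Z_-dH$ and $ZH-\int Z_-dH$ are local martingales, and hence so is $Z(\log Z-H)$.

If $H_T\le n$, then $\E[Z_{\tau_k}\log Z_{\tau_k}]=\E[Z_{\tau_k}H_{\tau_k}]\le n$ along a localizing sequence. So $Z$ is a uniformly integrable martingale. The same identity at $\tau\wedge\tau_k$ and Fatou's lemma give the stated inequality.

(2) Let $Z^n$ be $Z$ cut at $H=n$. Splitting according to whether $H_\tau>n$, we get for $M>1$
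\[
\E[\Lambda_\tau;\Lambda_\tau>M]\le\frac{\eta}{\eta+n}+\E[Z^n_\tau;Z^n_\tau>M]\le\frac\eta{\eta+n}+\frac{n+1}{\log M}.
\]
Let $M\to\infty$ and then $n\to\infty$.

(3) Write $Z^i=\Ex(N^i)$, and put
\[
\overline\Lambda=\sum_i\lambda_i\Lambda^i,\qquad\Lambda^\circ=\sum_i\lambda_iZ^i_-D^i,\qquad p^i=\lambda_iZ_-^iD^i/\Lambda^\circ .
\]
The $p^i$ are predictable convex weights. Let $N=\sum_i\int p^idN^i$ and $\overline H=\sum_i\int p^idH^i$. By \eqref{parts} and $D^i_-=D^i(1+\Delta H^i/\eta)$,
\[
d\overline\Lambda=\Lambda^\circ\,(dN-d\overline H/\eta),\qquad\overline\Lambda_-=\Lambda^\circ(1+\Delta\overline H/\eta).
\]
The solution of this linear equation is $\overline\Lambda=\Ex(N)/\Ex(\overline H/\eta)$. By the convexity of the terms in \eqref{entropy}, $Z=\Ex(N)$ is a local model and $\overline H-H$ is nondecreasing. Thus $Z$ is a bounded model and $\Lambda\ge\overline\Lambda$.
\end{proof}

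\begin{proof}[Proof of Lemma \ref{lem:versions}]
The quantities at $\tau$ involve only $Z/Z_\tau$ after $\tau$, so we may take $Z=1$ on $[0,\tau]$. Cut $Z$ at $H=n$ in (1), and at $\int(1+V^X_-)dH=n$ in (2). The terminal term is at least its old value restricted to the event that no cut occurs, and these events increase to $\Omega$. The expected penalty does not increase. This proves both reductions.

The rest is the usual argument of dynamic programming \cite{ElK}. Each reduced class contains $Z=1$ and is stable under pasting at a stopping time $\tau'$ on events of $\F_{\tau'}$. So the families under the essential suprema are directed upwards, and the suprema commute with conditional expectations. This gives the time consistency in (1) and, for $\tau\le\tau'$,
\[
\Lambda_\tau\V_\tau(\xi)\ge\E[\Lambda_{\tau'}\V_{\tau'}(\xi)|\F_\tau],\qquad
U^X_\tau\ge\E^\Q\Big[U^X_{\tau'}-\frac1\eta\int_\tau^{\tau'}V^X_-dH\,\Big|\,\F_\tau\Big].
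\]
Taking $Z=1$, both are $\PP$-supermartingale families that dominate the conditional expectation of their terminal value. Moreover,
\[
\E[\V_\tau(\xi)]=\sup_Z\E\Big[\frac{\Lambda_T}{\Lambda_\tau}\xi\Big],\qquad
\E[U^X_\tau]=\sup_Z\E\Big[\frac{Z_T}{Z_\tau}\Big(X_T^{-a}-\frac1\eta\int_\tau^TV^X_-dH\Big)\Big].
\]
For fixed $Z$, these expectations are lower semicontinuous along $\tau_n\downarrow\tau$. For the terminal terms this is Fatou's lemma. For the bounded penalty it follows from $Z_T/Z_{\tau_n}\to Z_T/Z_\tau$ in $L^1$.

So both supermartingale families are right continuous in expectation, and they are therefore given by c\`adl\`ag processes. In (1), localization extends the supermartingale property of $\Lambda V$ from bounded models to local models.
\end{proof}

\section{Proof of Theorem \ref{th:threshold}}

Put $r=\sqrt{a\theta}$ and $b=a(1+\eta)=\Gamma-1$. Since $\Gamma-(1+r)^2=(\sqrt a-\sqrt\theta)^2-a\theta$, we have
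\begin{align}
\theta\le\theta^*&\iff\theta<a\ \text{ and }\ \Gamma\ge(1+r)^2,\label{sub}\\
\theta^*<\theta<\theta^{**}&\iff(1-\sqrt\eta)^2<a\eta .\label{super}
\end{align}

\subsection*{Proof of part (1)}

We verify \eqref{criterion}. Fix a plan $X$, and write $V=X^{-a}Y$ and $U=U^X$. Suppose, for a contradiction, that $U_0<V_0$. Put
\[
k=U/V,\qquad\Gamma_k=\gamma+\theta k.
\]

\textbf{Step 1.} We pass to two processes whose dynamics do not involve the market. Let $V^*=(X^*)^{-a}Y$ and $\zeta=(V^*)^{1+\eta}/X^*$. By Theorem \ref{th:utility}(3), $\zeta X^*$ is a martingale and $\zeta_T=(X_T^*)^{-b-1}$. By \eqref{Y}, $X^*$ minimizes $\E[(X'_T/X'_t)^{-b}|\F_t]$ over all plans $X'$.

Differentiating along convex combinations with $X^*$, by monotone convergence, gives $\E[\zeta_TX'_T|\F_t]\le\zeta_tX'_t$. Applying this to plans that switch to $X^*$ at a later time shows that $\zeta X'$ is a supermartingale for every plan $X'$. Define
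\[
\Xi=\zeta Y^{1/a}=(\zeta X^*)^{\Gamma/b},\qquad\Xi'=\zeta XU^{1/a},\qquad\ell=\log(\Xi/\Xi')=-a^{-1}\log k .
\]
The process $\Xi$ is a convex power of a martingale, and $\E[\Xi_T]=\E[\zeta_T]\le\zeta_0$. So it is a submartingale of class (D). By It\^o's formula there is a continuous local martingale $M$ with
\begin{equation}\label{Xi}
d\log\Xi=dM-\tfrac12\big(1-1/\Gamma\big)d\langle M\rangle .
\end{equation}

Let $U=U_0+M^U-A^U$ be the Doob--Meyer decomposition. Apply Lemma \ref{lem:versions}(2) to $\Ex(\eta\int dM^U/V)$, suitably stopped. This gives $dA^U\ge\eta\,d\langle M^U\rangle/(2V)$. Let $M^1$ and $M^2$ be the martingale parts of $\log(\zeta X)$ and $a^{-1}\log U$. Then, up to a nonincreasing process,
\[
d\log\Xi'=d(M^1+M^2)-\tfrac12\,d\langle M^1\rangle-\tfrac12(\Gamma_k-1)\,d\langle M^2\rangle .
\]
By the Cauchy--Schwarz inequality,
\[
d\langle M^1\rangle+(\Gamma_k-1)d\langle M^2\rangle\ge(1-1/\Gamma_k)\,d\langle M^1+M^2\rangle.
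\]
Writing $M^1+M^2=M+N$, we obtain
\begin{equation}\label{Xiprime}
d\log\Xi'=d(M+N)-\tfrac12\big(1-1/\Gamma_k\big)d\langle M+N\rangle-dA
\end{equation}
with $A$ nondecreasing. In particular, $\ell$ has only upward jumps. Also $\ell_0>0$ and $\ell_T=0$.

\medskip
\textbf{Step 2.} We construct a Lyapunov function. Regard $k=e^{-a\ell}$ as a function of $\ell\in(0,\infty)$. We claim that there is a positive $C^1$ function $h$ with $\int_0^1d\ell/h=\infty$ and $\int_1^\infty d\ell/h<\infty$ such that
\begin{equation}\label{ode}
\alpha:=\Gamma_k-\frac{\Gamma-\Gamma_k}h>0,\qquad \alpha\beta\ge\Gamma,\quad\text{where }\ \beta:=\Gamma_k(1-h')+(\Gamma_k-1)h .
\end{equation}
Let $q=1+1/r$, and take
\[
h=h_0+\varepsilon\big((\ell-1)^+\big)^2,\qquad h_0=q\,(\Gamma-\Gamma_k)/\Gamma_k .
\]
The two integral conditions hold for every $\varepsilon>0$. Since $h\ge h_0$, we have $\alpha\ge\Gamma_k/(1+r)$. It remains to show that $\Gamma_k\beta\ge\Gamma(1+r)$.

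We use $h_0'=q\Gamma a\theta k/\Gamma_k^2$, $1-1/\Gamma_k\ge a/\gamma$ and $2x-(a/\gamma)x^2\le\gamma/a$. These give
\[
\Gamma_k\beta\ge p(k)-\varepsilon\,\Gamma^2\frac\gamma a\,1_{\{\ell>1\}},\qquad p(k)=\Gamma_k^2-q\Gamma a\theta k+q\theta(1-k)(\Gamma_k-1).
\]
The polynomial $p$ is quadratic with leading coefficient $\theta^2(1-q)<0$, so it is concave. Note that $qa\theta=r^2+r$. By \eqref{sub} we have $\theta<r<a$, and
\begin{align*}
p(1)-\Gamma(1+r)&=\Gamma\big(\Gamma-(1+r)^2\big)\ge0,\\
p(0)-\Gamma(1+r)&=(a-\theta)+a(a-r)+r(r-\theta)=:p_0>0 .
\end{align*}
Hence $p(k)\ge\Gamma(1+r)+(1-k)p_0$ on $[0,1]$. As $1-k\ge1-e^{-a}$ for $\ell>1$, \eqref{ode} holds for small $\varepsilon$.

Now put $F(\ell)=\exp(-\int_\ell^\infty ds/h(s))$. This function is increasing and $C^2$ on $(0,\infty)$, and
\[
0<F\le1,\qquad F(0+)=0,\qquad F'=F/h,\qquad F''=F(1-h')/h^2 .
\]

\textbf{Step 3.} Take $0<\delta<\ell_0$ and $\tau=\inf\{t:\ell_t\le\delta\}$. Since $\ell$ has no downward jumps and $\ell_T=0$, we have $\ell\ge\delta$ on $[0,\tau]$ and $\ell_\tau=\delta$.

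Apply It\^o's formula to $\Xi F(\ell)$ on $[0,\tau]$, using \eqref{Xi} and \eqref{Xiprime}. The contribution of $A$ is nondecreasing. The rest of the finite variation part is
\[
\frac{\Xi F(\ell)}{2\Gamma_k}\Big(\frac\alpha\Gamma\,d\langle M\rangle-\frac2h\,d\langle M,N\rangle+\frac\beta{h^2}\,d\langle N\rangle\Big),
\]
which is nonnegative by \eqref{ode}. So $\Xi F(\ell)$ is a local submartingale on $[0,\tau]$. It is dominated by $\Xi$, hence of class (D), and
\[
0<\Xi_0F(\ell_0)\le F(\delta)\,\E[\Xi_T].
\]
The right side tends to zero with $\delta$. This contradiction proves \eqref{criterion}. \hfill$\Box$

\subsection*{Proof of part (2)}

\textbf{Step 1.} We construct the market. For $m\in(0,\sqrt\eta)$ put $c=(1+\eta)/2-m>0$. As $m\uparrow\sqrt\eta$, we have $c\to(1-\sqrt\eta)^2/2$. By \eqref{super} we can choose $m$, and then a large $L$, such that
\begin{equation}\label{window}
\frac ca<\lambda<\frac\eta2,\qquad\text{where }\ \lambda=\frac{m^2}2+\frac{\pi^2}{8L^2}.
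\end{equation}

Use the deterministic clock $s=t/(T-t)$. In this clock, a Brownian filtration on $[0,T)$ is generated by a standard Brownian motion $(B_s)_{s\ge0}$. Put
\[
x_s=B_s-\frac{1+\eta}2s,\qquad w_s=x_s-cs,\qquad\tau=\inf\{s:|w_s|=L\},\qquad V_s=e^{x_{s\wedge\tau}} .
\]
The time $\tau$ is finite a.s., whatever constant drift is given to $B$. Hence all processes stopped at $\tau$ are defined on $[0,T]$ in the original clock. For the same reason, the exponential martingale $V^{1+\eta}$ is uniformly integrable.

Under the probability $\PP'$ with density $V_\tau^{1+\eta}$, the process $w$ is a Brownian motion with drift $m$ until $\tau$. Girsanov's theorem and the usual estimate for the exit time from an interval give $\PP'(\tau>s)\le Ce^{-\lambda s}$. Since $\Gamma/a=1+\eta+1/a$, \eqref{window} yields
\[
\E[V_\tau^{\Gamma/a}]=\E^{\PP'}[V_\tau^{1/a}]\le e^{L/a}\,\E^{\PP'}[e^{c\tau/a}]<\infty .
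\]
Define
\[
\zeta_s=\E[V_\tau^{\Gamma/a}|\F_s],\qquad S=V^{1+\eta}/\zeta .
\]
Then $\zeta/\zeta_0$ is the density process of an equivalent martingale measure for the stock $S$. At the terminal time, $S_T^{-a}=V_\tau$ and $S_T^{-b-1}=\zeta_T$.

For every plan with $X_0=S_0$, convexity gives
\[
\E[X_T^{-b}]\ge\E[S_T^{-b}]-b\,\E[\zeta_T(X_T-S_T)]\ge\E[S_T^{-b}].
\]
By Theorems \ref{th:utility}(3) and \ref{th:bellman}, the optimal plan is to hold the stock, and $S^{-a}Y=V$.

\medskip
\textbf{Step 2.} We show that $U^S_0<V_0$. On $[-L,L]$ let
\[
\varphi(w)=e^{-mw}\cos\frac{\pi w}{2L},\qquad\text{so that}\quad\tfrac12\varphi''+m\varphi'=-\lambda\varphi .
\]
For small $\varepsilon>0$ put
\[
\psi=e^{4\eta\varepsilon\varphi}\in[1,2],\qquad f=\frac{\psi-1}{4\eta}\in[0,1),\qquad\widetilde U_s=V_s\big(1-f(w_{s\wedge\tau})\big).
\]
Then $\widetilde U>0$, $\widetilde U_0<V_0$, and $\widetilde U_\tau=V_\tau=S_T^{-a}$. Before $\tau$, It\^o's formula gives $d\widetilde U=V(u\,dB+v\,ds)$, where
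\[
u=1-f-f',\qquad v=-\tfrac\eta2(1-f)-\tfrac12f''-(m-\eta)f' .
\]
Using $f'=\varepsilon\varphi'\psi$ and $f\ge\varepsilon\varphi$, we find
\begin{align*}
v+\tfrac\eta2u^2&=-\big(\tfrac12f''+mf'+\tfrac\eta2f\big)+\tfrac\eta2(f+f')^2\\
&\le\lambda\varepsilon\varphi\psi-2\eta\varepsilon^2\varphi'^2\psi-\tfrac\eta2f+\eta f^2+\eta\varepsilon^2\varphi'^2\psi^2\\
&\le f\,\big(\lambda\psi-\tfrac\eta2+\eta f\big).
\end{align*}
By \eqref{window}, this is nonpositive when $\varepsilon$ is small.

Every model has the form $\Ex(\int\phi\,dB)$, with $dH=\frac12\phi^2ds$. Before $\tau$, the $\Q$-drift rate of $\widetilde U-\eta^{-1}\int V\,dH$ is
\[
V\Big(v+u\phi-\frac{\phi^2}{2\eta}\Big)\le V\Big(v+\frac\eta2u^2\Big)\le0,
\]
and after $\tau$ this process is nonincreasing. If the expected penalty is finite, it is therefore a $\Q$-supermartingale. Hence
\[
U_0^S\le\widetilde U_0<V_0=S_0^{-a}Y_0.
\]
By \eqref{criterion}, $W^*$ is not a coupled value function. By Theorem \ref{th:unique}(1), there is no other. \hfill$\Box$

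\end{document}
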